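# On Adversarially Robust Distributed Tracking of VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform tracking of a hypothesis class over a distributed stream. Items arrive at $k$ sites, and a server must know, at all times, the empirical mean of every hypothesis to within $\varepsilon$. On streams fixed in advance, randomization reduces the communication for counts and quantiles from order $k/\varepsilon$ to order $\sqrt k/\varepsilon$. Against an adversary who watches the protocol, this saving is known to survive for counts. For general classes, robust sampling is governed by the Littlestone dimension, and it fails even for thresholds on the real line.

We settle the general case up to logarithmic factors. First, we show that a server which only broadcasts and replies needs $\Omega(k/\varepsilon)$ messages for thresholds. Then, we design a protocol in which the server polls individual sites. It tracks every class of VC dimension $d\le k$ against a white-box adversary with $\widetilde O(k+\sqrt{kd}/\varepsilon)$ messages, and we prove a matching lower bound for fixed streams. Finally, we account for message length. We obtain robust quantile tracking over any ordered domain with $\widetilde O(k+\sqrt k/\varepsilon)$ words, as well as a general conversion of oblivious protocols into robust ones.

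## 1 Introduction

We study uniform laws of large numbers in the distributed tracking model [CMY11]. There are $k$ sites (e.g., data centers), each connected to one server. At each step $t\in[N]$, an item $x_t\in\mathcal X$ (e.g., a labeled example) arrives at one of the sites. A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ (e.g., the error indicators of a family of classifiers) is fixed in advance. Using as little communication as possible, the server has to maintain a function $\widehat S_t:\mathcal H\to\mathbb R$ such that
$$
\sup_{h\in\mathcal H}\Big|\widehat S_t(h)-\sum_{s\le t}h(x_s)\Big|\le\varepsilon t. \tag{1}
$$
For the constant function this is count tracking, and for thresholds it is quantile tracking. For error indicators, it lets the server hold a classifier whose empirical error is within $2\varepsilon$ of the best.

Deterministic protocols need order $k/\varepsilon$ messages even for counts [YZ13]. Huang, Yi and Zhang [HYZ12] reduced this to roughly $\sqrt k/\varepsilon$ for counts, frequencies and quantiles by randomization. Their analysis requires the stream to be independent of the protocol's coins. This can fail once the source of the data reacts to the server's outputs or to the network traffic.

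Xiong, Zhu and Huang [XZH23] asked whether the $\sqrt k$ saving comes from randomness itself or from this independence assumption. They showed that it survives adaptivity for counts. Cohen, Shechner and Stemmer [CSS25] then obtained the optimal bound for counts against an adversary who sees all past coins and messages.

To our knowledge, the question has remained open for general classes, including real-valued quantiles, and there is reason to expect a negative answer. The protocol of [CSS25] forwards a random sample of the items. Such a sample is uniformly representative against an adaptive adversary only when $\mathcal H$ has finite *Littlestone* dimension [BY20, ABD+21]. Thresholds on $\mathbb R$ have VC dimension one and infinite Littlestone dimension.

### 1.1 Our Contributions

**Identify a barrier for existing designs.** In Section 4, we consider protocols whose server only broadcasts or replies to the site that has just contacted it. These include the protocols of [HYZ12, XZH23, CSS25]. We show that any such protocol needs $\Omega(k/\varepsilon)$ messages to track thresholds robustly, however long the messages are. We get past this barrier in two steps.

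**(i) Design a generic robust protocol.** In Section 5, we decompose the stream into dyadic intervals. Long intervals are summarized by any protocol for static data. For short intervals, it is too expensive even to tell the sites where an interval starts. We summarize them by combining forwarded items with random polls, using a construction that needs no timestamps.

**(ii) Prove matching guarantees.** In Section 6.1, we show that the number of messages needed for robust tracking of any class of VC dimension $d$ is
$$
\widetilde\Theta\Big(k+\sqrt{k\min\{k,d\}}\,/\,\varepsilon\Big).
$$
The Littlestone dimension does not appear. In Section 6.2, we give explicit protocols with short messages for quantiles, halfspaces and general VC classes. We also show that, on any finite domain and for $d\le k$, an oblivious protocol can be made robust with logarithmic losses in accuracy and in the number of words.

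Throughout, $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $k$, $N$, $1/\varepsilon$ and the inverse failure probability. They never hide a dependence on $|\mathcal X|$. We write $\log$ for the base-two logarithm.

## 2 Related Work

Distributed tracking has mostly been studied for deterministic protocols or for fixed streams. All quantiles can be tracked deterministically with $\widetilde O(k/\varepsilon)$ words [YZ13], and on fixed streams with $\widetilde O(k+\sqrt k/\varepsilon)$ words [HYZ12]. Continuous sampling [CMYZ12] handles any VC class on fixed streams with $\widetilde O(k+d/\varepsilon^2)$ words. Static versions of the problem are studied in [HWYL11, HY17]. Robust protocols are known for counts [XZH23, CSS25], and for frequency moments and related statistics [LSW+25].

Our construction uses several known ideas.

- Ending a time window after a fixed number of randomly forwarded items is from [CSS25].
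- Dyadic partial sums (p-sums) are standard in continual release [DNPR10, CSS11]. In [ZC23], one p-sum is aggregated across sites at each synchronization of a data-independent schedule. Our long p-sums are organized in the same way.
- Using fresh randomness for each block of a dyadic decomposition underlies the difference estimators of [WZ21]. As noted in [XZH23], applying them directly requires a synchronization per block, which costs order $k/\varepsilon$ in total.
- Replacing a class by representatives of its patterns on a sample is common in learning theory, e.g., [LM09, ABM19]. Those works assume that later points come from the same distribution as the sample. We make no such assumption.

## 3 Robustness in Distributed Tracking

We use the standard event-driven model [HYZ12, XZH23]. A site acts only when it receives an item or a message. The server acts only when it receives a message. All communication triggered by an item finishes before the next item arrives, and there is no shared clock.

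A *word* holds one item or one integer of size $\mathrm{poly}(k,N)$. A *message* consists of one or more words, and a broadcast counts as $k$ messages. Local computation and storage are not charged. We assume that protocols are measurable, that $N\ge2$, that $\varepsilon,\delta\in(0,1/2]$, and that $\mathcal H$ has VC dimension $d\ge1$. For a set $I$ of time steps and a function $g$ on $\mathcal X$, we write $g(I)=\sum_{t\in I}g(x_t)$.

**Oblivious tracking.** The weaker of our two guarantees concerns one stream and one time.

**Definition 1.** A protocol is *$\varepsilon$-oblivious* if, for every fixed stream of length $t\in\{0,\dots,N\}$, inequality (1) holds at time $t$ with probability at least $0.99$.

**Robust tracking.** A *white-box adversary* chooses each item and its site after seeing all earlier messages, states and coins. It does not see coins that have not yet been tossed.

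**Definition 2.** A protocol is *$(\varepsilon,\delta)$-robust* if, against every white-box adversary, with probability at least $1-\delta$, inequality (1) holds for all $t\le N$ simultaneously.

## 4 A Barrier for Existing Designs

In this section, $\mathcal H$ consists of the thresholds $x\mapsto\mathbf 1\{x\le v\}$ on $\mathbb R$.

### 4.1 Barrier for Sampling

Suppose that the sites synchronize from time to time and, in between, forward each item with probability $p\le1/2$. For counts, synchronizations may be about $\sqrt k\,\varepsilon t$ items apart [CSS25]. The following attack rules this out for thresholds.

**Example 1 (Bisection attack [BY20]).** The adversary keeps an interval $(a,b)$ and submits its midpoint. If the item is forwarded, it becomes the new $a$. Otherwise, it becomes the new $b$. Thus, among the items since the last synchronization, exactly the forwarded ones are at most $a$. If there are $y$ of them, the usual estimate of their number is $y/p$. The error is comparable to the whole time since the last synchronization. Synchronizations must therefore be $O(\varepsilon t)$ items apart.

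### 4.2 Barrier for All Poll-Free Protocols

One might hope to repair this with another estimator or with longer messages. Call a protocol *poll-free* if, after each arrival, the server either writes to all $k$ sites or writes to no site other than the one where the item arrived.

**Theorem 1 (Polling is necessary).** Let $\varepsilon\le1/8$ and $N\ge k/\varepsilon$. For every poll-free $(\varepsilon,1/3)$-robust protocol for thresholds on $\mathbb R$, some adversary forces
$$
\Omega\Big(\frac k\varepsilon\log\frac{2\varepsilon N}{k}\Big)
$$
messages in expectation. The adversary only needs to observe which sites send messages.

The proof is in Appendix A.

## 5 Our Approach

We now introduce a generic tracking algorithm (Algorithm 1) together with a polling protocol (Algorithm 2). Their parameters are
$$
\beta=\frac{\delta\varepsilon}{700\log(4k)\log(2N)},\qquad D=d+\lceil\ln(1/\beta)\rceil,\qquad \bar k=\max\{k,D\},\qquad \ell=\lceil\log(2\bar k/D)\rceil .
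$$
Let $R$ be the largest power of two such that $R\le\ell/\varepsilon$ and $R^2\ell D\le2\bar k$. The value $R=1$ always qualifies. Let $P$ be the smallest power of two with $PR\ge48\ell/\varepsilon$, and let $J=1+\log P$. Our bounds are stated in terms of
$$
M=\bar k+\ell^{3/2}\sqrt{\bar kD}\,/\,\varepsilon .
$$
If $d\le k$, then $M=\widetilde O(k+\sqrt{kd}/\varepsilon)$.

A *one-shot protocol* runs on fixed multisets held by the sites and uses fresh coins. It gives the server an estimate of the total of every $h\in\mathcal H$ on their union. We take such protocols as a black box for now.

**Assumption 1 (One-shot protocols).** For each $m\in\{1,2,4,\dots,P\}$ there is a one-shot protocol $\Pi_m$ with the following property. On every input of total size $n'\le\min\{N,16N/m\}$, it costs at most $Q_m$, and with probability at least $1-\beta$ its error is at most $m\varepsilon n'/(64J)$ for all $h\in\mathcal H$.

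### 5.1 Algorithm: Robust Tracking

The stream is divided into *epochs*, each epoch into $P$ *phases*, and each phase into $R$ *batches*. The sites are told where phases end. Only the server knows where batches end.

For $u\ge1$, let $2^{\nu(u)}$ be the largest power of two dividing $u$. The *p-sum with index $u$* covers positions $u-2^{\nu(u)}+1,\dots,u$. Define $\mathcal T(0)=\emptyset$ and $\mathcal T(u)=\{u\}\cup\mathcal T(u-2^{\nu(u)})$. The p-sums indexed by $\mathcal T(u)$ partition the positions $1,\dots,u$. For sufficiently large absolute integer constants $c_1$ and $c_2$, set
$$
q_u=c_1RD\,(2^{\nu(u)}+\ell),\qquad r=c_2RD\ell .
$$

> **Algorithm 1: Robust-Track**
>
> 1. **Warm-up.** The sites forward the first $\lceil12\ell r/\varepsilon\rceil$ items.
> 2. **Start of an epoch.** The server broadcasts the number $n$ of items so far. All parties set
> $$B=\lfloor\varepsilon n/(12\ell)\rfloor,\qquad p=r/B,\qquad \theta=\lceil RB/k\rceil,\qquad K=3RB.$$
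> 3. **Arrival of an item.** The site appends the item to its list for the current phase. If the length of the list is a multiple of $\theta$, it sends a *notice*. It then tosses a fresh coin and forwards the item with probability $p$.
> 4. **End of batch $u$.** A batch ends with its $r$-th forwarded item. If $u<R$, the server runs Algorithm 2 and obtains a *short p-sum* $\sigma_u$.
> 5. **End of phase $v$.** After batch $R$, the server announces the end of the phase and collects its length. The parties run $\Pi_m$, with $m=P/2^{\nu(v)}$, on the items of phases $v-2^{\nu(v)}+1,\dots,v$. This gives a *long p-sum* $\Sigma_v$. If $v=P$, a new epoch starts.
> 6. **Output.** Suppose $v<P$ phases of the current epoch and $u<R$ batches of the current phase are complete. Then $\widehat S_t$ is the sum of the exact warm-up total, the p-sum $\Sigma_P$ of each earlier epoch, and
> $$\sum_{v'\in\mathcal T(v)}\Sigma_{v'}+\sum_{u'\in\mathcal T(u)}\sigma_{u'}.$$

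The warm-up ensures that $B\ge r$, so $p\le1$. Note that the positions at which batches end depend only on the forwarding coins, and not on the items or their sites.

### 5.2 Polling Protocol

The notices let the server sample from the current phase. A site that has sent $a_i$ notices holds at most $\theta a_i+\theta-1$ items of the phase. The server assigns it that many *slots*, one for each possible position in its list. It then adds dummy slots so that there are exactly $K$ in total. Every item of the phase occupies one slot, and the other slots are empty. We set all functions to zero on empty slots.

The server stops the whole protocol if the sites ever require more than $K$ slots, or if a completed phase has length outside $[RB/2,2RB]$. We count this as a failure.

> **Algorithm 2: Polling at the end of batch $u$**
>
> 1. Draw $q_u$ slots independently and uniformly, and ask their sites for the contents. Call this sample $Z_u$. For a function $g$ on slots, let
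> $$\langle g\rangle_u=\frac K{q_u}\sum_{z\in Z_u}g(z).$$
> 2. Choose one representative in $\mathcal H$ for each pattern of $\mathcal H$ on $Z_u$. Let $\pi_uh$ be the representative that agrees with $h$ on $Z_u$. Let $\pi_0$ map all of $\mathcal H$ to one fixed hypothesis.
> 3. Let $s=u-2^{\nu(u)}$, and let $I$ be the set of time steps in batches $s+1,\dots,u$. Output
> $$\sigma_u(h)=\frac1p\sum_{t\in I:\ x_t\text{ forwarded}}(\pi_sh)(x_t)\;+\;\langle h-\pi_sh\rangle_u. \tag{2}$$

**Remark 1 (No timestamps).** The poll in (2) is drawn from the entire phase, although its purpose is to estimate a sum over $I$. Neither a polled site nor the server needs to know whether a polled item belongs to $I$. The function $h-\pi_sh$ vanishes on almost all older items of the phase, so it discards them automatically.

## 6 Theoretical Results

We now instantiate the framework, first counting messages and then counting words. The proofs are in Appendices B–D.

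### 6.1 Message Complexity

If message length is not charged, each site can send its whole input to the server in $\Pi_m$.

**Theorem 2 (Upper bound).** Every class of finite VC dimension $d$ has an $(\varepsilon,\delta)$-robust protocol that always uses $O(M\log N)$ messages. When $D\le k$, this is
$$
O\bigg(\Big(k+\frac{\sqrt{kD}}{\varepsilon}\log^{3/2}\frac{2k}{D}\Big)\log N\bigg).
$$

**Theorem 3 (Lower bound).** Let $d'=\min\{k,d\}$ and $N\ge k+\sqrt{kd'}/\varepsilon$. Every $\varepsilon$-oblivious protocol for $\mathcal H$ uses $\Omega(k+\sqrt{kd'}/\varepsilon)$ messages in expectation on some fixed stream. If $\varepsilon\le\sqrt{d'/k}/480$, it uses
$$
\Omega\Big(\frac{\sqrt{kd'}}{\varepsilon}\log\frac{2\varepsilon N}{\sqrt{kd'}}\Big)
$$
messages in expectation on some fixed stream.

For $d\ge k$, a deterministic rule is nearly optimal. Each site sends its unsent items whenever they exceed an $\varepsilon$ fraction of all its items, which takes $O((k/\varepsilon)\log N)$ messages. We obtain the following characterization.

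**Corollary 1.** Let $\delta\le0.01$, and let $N$ be as in Theorem 3. For every class, the optimal number of messages is $\widetilde\Theta(k+\sqrt{k\min\{k,d\}}/\varepsilon)$, for both oblivious and robust tracking.

**Comparisons with related work.** For counts, the bound of [CSS25] is sharper than Theorem 2 by logarithmic factors, and the lower bound is due to [HYZ12]. For classes of infinite Littlestone dimension, we know of no earlier robust protocol with $o(k/\varepsilon)$ messages. On a finite domain the Littlestone dimension is $O(d\log(2|\mathcal X|))$, so the difference between the two dimensions matters most for large or infinite domains.

### 6.2 Word Complexity

All messages of Algorithm 1 outside $\Pi_m$ have $O(1)$ words. It therefore suffices to choose economical one-shot protocols. We first use stratified sampling, in the spirit of [HWYL11, HY17].

Say that $\mathcal H$ has *splitting exponent* $a\in[0,1]$, with constant $\kappa\ge1$, if the following holds for every integer $s\ge1$. Every multiset of $n$ items can be partitioned into at most $\kappa(1+n/s)$ parts of size at most $s$, such that each $h\in\mathcal H$ is non-constant on at most $\kappa(1+n/s)^a$ parts.

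**Theorem 4 (Short messages via partitions).** If $\mathcal H$ has splitting exponent $a$ with $\kappa=O(1)$, then it has an $(\varepsilon,\delta)$-robust protocol that uses
$$
\widetilde O\Big(M+\big(d\,k^{1-a}/\varepsilon^2\big)^{1/(2-a)}\Big)
$$
words.

**Corollary 2.** Robust tracking is possible with the following numbers of words.

| Class | Words |
|---|---|
| Thresholds on any totally ordered set | $\widetilde O(k+\sqrt k/\varepsilon)$ |
| Halfspaces in $\mathbb R^w$, for fixed $w\ge2$ | $\widetilde O(k+k^{1/(w+1)}\varepsilon^{-2w/(w+1)})$ |
| Any class of VC dimension $d$ | $\widetilde O(k+d/\varepsilon^2)$ |

The first row improves on the deterministic bound of [YZ13], and it is optimal up to logarithmic factors by Theorem 3. The last row matches the cost of sampling on fixed streams [CMYZ12].

#### 6.2.1 Guarantee relative to any oblivious protocol

The best number of words may depend on more than the VC dimension. We can nevertheless compare it directly with its oblivious counterpart.

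**Theorem 5 (From oblivious to robust).** Let $\mathcal X$ be finite. Suppose $\mathcal H$ has an $\varepsilon/(128J)$-oblivious protocol that uses at most $C$ words in expectation on every stream of length at most $N$. Then $\mathcal H$ has an $(\varepsilon,\delta)$-robust protocol that uses
$$
O\big((M+CJ)\log(1/\beta)\log N\big)
$$
words. If $d\le k$ and $N\ge k+\sqrt{kd}/\varepsilon$, this is $\widetilde O(C)$.

Here $J=O(\log(\ell/\varepsilon))$, so neither loss depends on $|\mathcal X|$. The proof uses the minimax theorem and does not give an efficient construction.

### 6.3 Key Techniques: Overview

All our upper bounds follow from one generic statement.

**Lemma 1 (Generic guarantee).** Under Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-robust. Its cost is always
$$
O\Big(\Big(M+\sum_{m\in\{1,2,4,\dots,P\}}mQ_m\Big)\log N\Big),
$$
measured in the same unit (words or messages) as $Q_m$.

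The main step is to show that every short p-sum has error $O(B)$. The two terms in (2) are accurate for different reasons. The forwarded items are exposed to the adversary, but we evaluate on them only a finite set of representatives chosen *before* the interval begins. A martingale inequality and a union bound therefore apply. The residuals $h-\pi_sh$ form an infinite class, but we evaluate them on a poll drawn *after* the interval ends. Ordinary VC theory therefore applies.

An interval of $2^j$ batches is about a $2^j/R$ fraction of a phase, so roughly $2^jRD$ polls suffice for it. Each level of the tree thus costs about $R^2D$. This allows a phase to contain $R\approx\sqrt{k/D}$ batches for the price of one synchronization, which is the source of the saving over $k/\varepsilon$.

## 7 Concluding Remarks

**VC dimension vs. Littlestone dimension.** Our results are consistent with [BY20, ABD+21], where an item that is not sampled on arrival is lost. Here it stays at its site and can be polled later. Theorem 1 shows that storing it is not enough when the server can only broadcast and reply.

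**Future work.** We do not know whether the factor $\log^{3/2}(2k/D)$ in Theorem 2 can be removed. Our sites also store all items of the current epoch, and it would be useful to obtain the same communication with small local memory.

## A Additional Details on the Barrier

**Proof of Theorem 1.** Let $G=\lfloor1/(8\varepsilon)\rfloor$. The stream has $\lfloor\log(1+N/(kG))\rfloor$ stages, with multiplicities $\mu=1,2,4,\dots$. Each stage has $G$ rounds. In a round, sites $i=1,\dots,k$ in turn receive $\mu$ copies of a value $v_i$. The stream has length at most $N$. In the stage with multiplicity $\mu$ we have $t<2\mu kG$, and hence $\varepsilon t<\mu k/4$. It suffices to show that every round costs $\Omega(k)$ messages in expectation.

**Step 1: The adversary.** Each round has a parameter $\rho\in(0,1/4]$, chosen below. The adversary independently draws a uniform sign $b$, a value $v_1$ uniform on $[0,1]$, and $U_1,\dots,U_k$ uniform on $[1,2]$. It sets
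$$
v_{i+1}=\begin{cases}v_i+\rho^iU_i&\text{if site $i$ sent a message while receiving its copies},\\ v_i+b\rho^iU_i&\text{otherwise.}\end{cases}
$$
The steps after the $i$-th have total length at most $2\rho^{i+1}/(1-\rho)<\rho^i$. So the $i$-th step determines the sign of $v_{k+1}-v_i$. Let $A$ be the set of sites in the first case. The number of items of this round that are at most $v_{k+1}$ is then
$$
\mu k\ \text{ if }b=+1,\qquad \mu|A|\ \text{ if }b=-1. \tag{3}
$$

**Step 2: The server's view.** For the analysis, fix all earlier rounds and the complete random tapes of the protocol. Let $T_i(v)\in\{0,1\}$ indicate whether site $i$, starting from its current state and receiving no message, sends a message when given $\mu$ copies of $v$.

Since the protocol is poll-free, until the first broadcast of the round site $i$ speaks exactly when $T_i(v_i)=1$. Consider the virtual version of Step 1 in which the first case is always decided by $T_i(v_i)$. For this version, define
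$$
Z=\big(A,(v_i)_{i\in A},v_{k+1}\big).
$$
Call the round *cheap* if there is no broadcast and $|A|\le k/2$. Up to the first broadcast, the server interacts only with the sites in $A$, in order. Hence $Z$ determines whether the round is cheap. In a cheap round, the real and virtual values coincide, and $Z$ also determines the server's final output.

**Step 3: The view hides the sign.** We claim that the total variation distance between the laws of $Z$ under $b=+1$ and $b=-1$ tends to zero as $\rho\to0$.

Fix $A\subseteq[k]$. Let $v_i^{A,b}$ be the values obtained by using the first case exactly for $i\in A$. Write $A\cup\{k+1\}=\{a_1<a_2<\cdots\}$, and let $V^{A,b}$ be the vector of values at these indices. Through a bijection that does not depend on $b$, this vector corresponds to the coordinates
$$
v_1+b\sum_{i<a_1}\rho^iU_i\qquad\text{and}\qquad U_{a_j}+b\sum_{a_j<i<a_{j+1}}\rho^{\,i-a_j}U_i\quad(a_j\in A).
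$$
Given $(U_i)_{i\notin A}$, these coordinates are independent and uniform on intervals of length one. Flipping $b$ shifts each by at most $6\rho$. Therefore the laws of $V^{A,+1}$ and $V^{A,-1}$ are at distance at most $6(k+1)\rho$.

The virtual version produces the set $A$ exactly on the event
$$
\{T_i(v_i^{A,b})=\mathbf 1\{i\in A\}\text{ for all }i\}.
$$
Both $v_i^{A,b}$ and $v_{k+1}^{A,b}$ are shifts of $v_1$, by amounts that are independent of $v_1$ and at most $3\rho$ in absolute value. By continuity of translation in $L^1$,
$$
\Pr\big[T_i(v_i^{A,b})\ne T_i(v_{k+1}^{A,b})\big]\to0\quad\text{as }\rho\to0 .
$$
So we may replace $v_i^{A,b}$ by $v_{k+1}^{A,b}$ in the event, at a vanishing cost in probability. The modified event is the same function of $V^{A,b}$ for both signs. Summing over the $2^k$ sets $A$ proves the claim.

We choose the parameters $\rho$ round by round. By dominated convergence, some fixed $\rho$ makes the distance at most $0.2$ on average over the tapes and the earlier rounds.

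**Step 4: Conclusion.** In a cheap round, the two values in (3) differ by at least $\mu k/2>2\varepsilon t$. The contribution of earlier rounds to the threshold at $v_{k+1}$ is determined by $Z$ and the fixed history. Thus no cheap value of $Z$ gives an accurate output for both signs.

It follows that the round is cheap and ends accurately with probability at most $(1+0.2)/2=0.6$. It ends accurately with probability at least $2/3$. So with probability at least $1/15$ it is not cheap, and then it uses at least $k/2$ messages. ∎

## B A Generic Analysis of Algorithm 1

Besides the Chernoff and Bernstein inequalities, we use the following results.

**Fact 1 (Relative approximation [LLS01, HS11]).** There is an absolute constant $c$ with the following property. Let $\mathcal G$ be a class of binary functions on a finite set, of VC dimension at most $v$, and let $\alpha,\gamma,\beta\in(0,1/2]$. Draw
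$$
q\ge\frac{c}{\alpha^2\gamma}\Big(v\ln\frac1\gamma+\ln\frac1\beta\Big)
$$
independent uniform points. With probability at least $1-\beta$, the sample mean $\hat g$ and the true mean $\bar g$ satisfy $|\hat g-\bar g|\le\alpha\max\{\bar g,\gamma\}$ for all $g\in\mathcal G$.

**Fact 2 (Freedman's inequality [Fre75]).** Consider a martingale started at zero whose increments are at most $b$ in absolute value and whose conditional variances sum to at most $V$. Its final value exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2V+2bz/3))$.

By the Sauer–Shelah lemma, $\mathcal H$ has at most $(eq/d)^d$ patterns on $q\ge d$ points. Since $(10e)^{2d}<2^{10d}$, the class $\{|h-h'|:h,h'\in\mathcal H\}$ has VC dimension at most $10d$. Multiplying a class by a fixed indicator does not increase its VC dimension.

Finally, our parameters satisfy
$$
R^2\ell\le2^\ell,\qquad 48\ell/\varepsilon\le PR\le96\ell/\varepsilon,\qquad \bar kP=O(M). \tag{4}
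$$
The last bound follows from $R\ge\frac12\min\{\ell/\varepsilon,\sqrt{2\bar k/(\ell D)}\}$.

**Proof of Lemma 1.** We proceed in six steps. We extend the stream arbitrarily beyond time $N$, so that the last batch has a well-defined length.

**Step 1: Batch lengths.** Given the past, every item is forwarded with probability $p=r/B$, whatever the adversary does. By the Chernoff bound, a batch has length outside $[B/2,2B]$ with conditional probability at most $e^{-r/4}+e^{-r/6}\le\beta$, provided $c_2\ge12$.

Suppose all batch lengths lie in this range. Then each phase has length in $[RB/2,2RB]$, and the sites need at most $2RB+k(\theta-1)\le K$ slots. So the protocol does not stop.

Whenever the protocol has not stopped, (4) has two consequences for an epoch that starts after $n$ items.

- If the epoch is complete, it contains at least $PRB/2\ge n$ items, because $B\ge\varepsilon n/(24\ell)$. So $n$ at least doubles between epochs, and there are at most $\log(2N)$ epochs.
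- The input of $\Pi_m$ has size at most $(P/m)\cdot2RB\le16n/m$.

**Step 2: Polls.** Fix a batch $u<R$ and write $j=\nu(u)$ and $s=u-2^j$. Let $I^-$ be the set of time steps in batches $1,\dots,s$ of the phase, and let $I$ be the set of time steps in batches $s+1,\dots,u$. We identify a time step with the slot of its item. Condition on everything before the poll. The sets $I^-$ and $I$ and their items are then fixed.

First, apply Fact 1 with $\alpha=1/2$ and $\gamma=B/K=1/(3R)$. This is allowed for large $c_1$, since $q_u\ge c_1RD\ell$ and $\ln(3R)\le2\ell$. With probability at least $1-2\beta$, for both $F\in\{I^-,\,I^-\cup I\}$ and all $g=|h-h'|$,
$$
\big|\langle g\mathbf 1_F\rangle_u-g(F)\big|\le\tfrac12\max\{g(F),B\}. \tag{5}
$$

Next, suppose that $|I|\le2^{j+1}B$. Let $Y$ be the number of draws that land in $I$, and let $\lambda=q_u|I|/K$ be its mean. By Bernstein's inequality, $|Y-\lambda|=O(\sqrt{\lambda D}+D)$ with probability at least $1-\beta$.

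Given $Y$, these draws are independent and uniform on $I$. Fact 1 with $\gamma=1/2$ shows that, with probability at least $1-\beta$,
$$
\sup_{h\in\mathcal H}\Big|\sum_{z\in Z_u}(h\mathbf 1_I)(z)-Y\,\frac{h(I)}{|I|}\Big|=O(\sqrt{DY}).
$$
If this would require $\alpha>1/2$, then $Y=O(D)$ and the bound is trivial.

Combine the last two estimates and multiply by $K/q_u$. For large $c_1$ we obtain
$$
\sup_{h\in\mathcal H}\big|\langle h\mathbf 1_I\rangle_u-h(I)\big|
=O\Big(\sqrt{\frac{K|I|D}{q_u}}+\frac{KD}{q_u}\Big)
=O\Big(\frac B{\sqrt{c_1}}\Big)\le B. \tag{6}
$$

**Step 3: Forwarded items.** Now condition on everything before the first item of $I$, including $Z_s$ if $s\ge1$. The set $\mathcal H_s=\{\pi_sh:h\in\mathcal H\}$ is then fixed. It is a singleton if $s=0$. Otherwise $q_s\le2c_1R^2\ell D$, so by (4),
$$
\ln|\mathcal H_s|\le d\ln(2ec_1)+d\ell+d\ln(D/d)=O(D\ell).
$$

Let $\xi_t$ indicate that $x_t$ is forwarded. This coin is tossed after $x_t$ is chosen. Hence, for each $g\in\mathcal H_s$, the terms $(\xi_t/p-1)g(x_t)$ are martingale differences. Their absolute values and their conditional variances are at most $1/p$.

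Stop this martingale at the end of $I$ or after $RB$ items, whichever comes first. By Fact 2, it exceeds $B$ in absolute value with probability at most
$$
2\exp\Big(-\frac{pB}{2R+2/3}\Big)\le2\exp(-c_2D\ell/3).
$$
Choose $c_2$ large enough in terms of $c_1$, and take a union bound over $\mathcal H_s$. The total failure probability is then at most $\beta$. When the batch lengths are as in Step 1, we have $|I|\le2^{j+1}B\le RB$ because $u<R$. Outside the failure event, we therefore get
$$
\sup_{g\in\mathcal H_s}\Big|\frac1p\sum_{t\in I}\xi_tg(x_t)-g(I)\Big|\le B. \tag{7}
$$

**Step 4: Error of a short p-sum.** Suppose (5)–(7) hold at all polled batches. Fix $h\in\mathcal H$, and let $g=\pi_sh$ and $f=h-g$.

We first bound the contribution of the older items. If $s=0$, there are none. If $s\ge1$, then $f$ vanishes on $Z_s$. Apply (5) to the poll $Z_s$ and the set of all items of the phase at that time, which is $I^-$. This gives $|f|(I^-)\le\frac12\max\{|f|(I^-),B\}$, and hence $|f|(I^-)\le B/2$. Applying (5) to the poll $Z_u$ then gives $\langle|f|\mathbf 1_{I^-}\rangle_u\le B$.

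By (2),
$$
\sigma_u(h)-h(I)=\Big(\frac1p\sum_{t\in I}\xi_tg(x_t)-g(I)\Big)+\Big(\langle f\mathbf 1_I\rangle_u-f(I)\Big)+\langle f\mathbf 1_{I^-}\rangle_u .
$$
In absolute value, the first term is at most $B$ by (7). The second is at most $2B$ by (6), applied to $h$ and to $g$. The third is at most $B$. Thus every short p-sum has error at most $4B$, uniformly over $\mathcal H$.

**Step 5: Total error.** The input of $\Pi_m$ is fixed before its coins are tossed. By Assumption 1 and Step 1, with conditional probability at least $1-\beta$, the resulting long p-sum has error at most
$$
\frac{m\varepsilon}{64J}\cdot\frac{16n}{m}=\frac{\varepsilon n}{4J}.
$$

Each batch accounts for failure probability at most $7\beta$: one $\beta$ in Step 1, four in Step 2, one in Step 3, and one for a long p-sum. There are at most $(96\ell/\varepsilon)\log(2N)$ batches, and $\ell\le\log(4k)$. So all the estimates hold together with probability at least $1-\delta$.

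On this event, consider a time $t$ in an epoch that started after $n\le t$ items. The error of $\widehat S_t$ has three parts.

- The earlier epochs contribute at most $\varepsilon(n/2+n/4+\cdots)/4\le\varepsilon n/4$.
- The at most $J$ long p-sums of the current epoch contribute at most $\varepsilon n/4$.
- There are at most $\log R\le\ell/2$ short p-sums, and the unfinished batch has at most $2B$ items. Together they contribute at most $2\ell B+2B\le\varepsilon n/3$.

The total is less than $\varepsilon t$. During the warm-up the output is exact. This proves robustness.

**Step 6: Communication.** The warm-up costs $O(\ell^2RD/\varepsilon)=O(M)$. In a phase, the sites forward $Rr=O(\bar k)$ items. By the stopping rule, they send at most $K/\theta+1\le3k+1$ notices. The number of polled slots is
$$
\sum_{u<R}q_u\le c_1RD\Big(\frac R2\log R+R\ell\Big)=O(\bar k).
$$
Ending the phase costs $O(k)$. So, apart from the one-shot protocols, an epoch costs $O(\bar kP)=O(M)$ words. In an epoch, $\Pi_m$ is run at most $m$ times. Multiplying by the number of epochs completes the proof. ∎

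## C Additional Details on Message Complexity

**Proof of Theorem 2.** Let each site send its entire input in $\Pi_m$. This is exact and takes $Q_m=O(k)$ messages. Then $\sum_mmQ_m=O(kP)=O(M)$, and Lemma 1 applies. ∎

**Proof of Theorem 3.** Let $z_1,\dots,z_{d'}$ be points shattered by $\mathcal H$.

**Step 1: The term $k$.** Fix the random tapes. Call site $i$ *active* if it sends a message when its first event is the arrival of $z_1$. If it is not active, then the server has the same output on the empty stream and on the stream that gives only $z_1$ to site $i$. One of these two outputs violates (1). So each site is active with probability at least $0.98$.

Now give one copy of $z_1$ to every site. Each active site either receives a message before its item or sends one. The expected number of messages is therefore at least $0.98k$.

This proves the theorem when $\varepsilon>\sqrt{d'/k}/480$. From now on, assume that
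$$
G=\big\lfloor\sqrt{d'/k}\,/(480\varepsilon)\big\rfloor\ge1 .
$$

**Step 2: A random stream.** Divide the sites into $d'$ groups, each of size at most $2k/d'$. Use $\lfloor\log(1+N/(kG))\rfloor$ stages of $G$ rounds each, with multiplicities $\mu=1,2,4,\dots$.

In each round, draw $b\in\{0,1\}^k$ uniformly and visit the sites in order. A site $i$ in group $g$ receives $\mu$ copies of $z_g$ if $b_i=1$, and nothing otherwise. The stream is independent of the protocol and has length at most $N$. In the stage with multiplicity $\mu$, we have $t\le2\mu kG$. It suffices to show that each round costs $\Omega(k)$ messages in expectation.

**Step 3: Transcripts.** Fix the tapes and the earlier rounds. Record the messages of the round, each labeled by the site and copy number whose arrival triggered it. A site's consistency with such a transcript depends only on its own bit. So the vectors $b$ that produce a given transcript form a subcube of $\{0,1\}^k$, and the server's final output is constant on this subcube.

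Call a transcript *light* if it involves at most $k/20$ sites. A transcript is determined by the set of sites it involves and their bits, because all other sites neither send nor receive. The number of light transcripts is therefore at most
$$
\sum_{j\le k/20}\binom kj2^j\le(40e)^{k/20}\le2^{0.34k}.
$$
A subcube with fewer than $k/2$ free coordinates has probability at most $2^{-k/2}$. So the probability of a light transcript with such a subcube is at most $2^{-0.16k}\le0.9$.

**Step 4: Large subcubes are often inaccurate.** Consider a subcube with at least $k/2$ free coordinates, of which $f_g$ lie in group $g$. Draw $b$ and $b'$ independently from it. Let
$$
\Delta_g=\sum_{i\in\text{group }g}(b_i-b_i'),\qquad W=\sum_g|\Delta_g|.
$$
Each $\Delta_g$ is a sum of $2f_g$ independent uniform $\pm\frac12$ variables. Thus $\mathbb E\Delta_g^2=f_g/2$, and Khintchine's inequality gives $\mathbb E|\Delta_g|\ge\sqrt{f_g}/2$. Using $f_g\le2k/d'$, we get
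$$
\mathbb EW\ge\frac12\sqrt{\frac{d'}{2k}}\sum_gf_g\ge\frac{\sqrt{kd'}}6,\qquad
\mathbb EW^2\le\Big(\sum_g\sqrt{f_g/2}\Big)^2\le2(\mathbb EW)^2 .
$$
By the Paley–Zygmund inequality, $W>\sqrt{kd'}/60$ with probability at least $0.9^2/2>0.4$.

Suppose the common output is accurate for both $b$ and $b'$. By shattering, one hypothesis selects exactly the points $z_g$ with $\Delta_g>0$, and another selects exactly those with $\Delta_g<0$. Applying (1) to both hypotheses on both streams gives $\mu W\le4\varepsilon\cdot2\mu kG$. Hence $W\le\sqrt{kd'}/60$. So the output is accurate on at most a $\sqrt{0.6}<0.8$ fraction of the subcube.

**Step 5: Conclusion.** By Steps 3 and 4, the round is light and ends accurately with probability at most $0.9+0.1\cdot0.8=0.98$. Averaged over the tapes and the earlier rounds, it ends accurately with probability at least $0.99$. So it uses more than $k/20$ messages with probability at least $0.01$. Summing over the rounds and fixing a worst stream in the support proves the theorem. ∎

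## D Additional Details on Word Complexity

In both proofs below, the size $n'$ of the one-shot input is first made known to all parties, at a cost of $O(k)$ words.

**Proof of Theorem 4.** Let $\gamma=m\varepsilon/(64J)$ and $\Lambda=\ln(2(N+1)^d/\beta)$, and set
$$
L=\max\Big\{k,\ \big(4\kappa\Lambda k^{1-a}/\gamma^2\big)^{1/(2-a)}\Big\}.
$$
If $n'\le L$, the sites send everything. Otherwise, each site partitions its items with parameter $s=\lceil n'/L\rceil\le2n'/L$. From each part it sends one uniformly random item, weighted by the size of the part. There are at most $\kappa(k+L)$ parts, so $Q_m=O(L)$.

**Accuracy.** Fix $h$. The weighted sum is unbiased, and only parts on which $h$ is non-constant contribute to its error. By concavity, the number of such parts is at most
$$
\kappa k(1+L/k)^a\le2\kappa k^{1-a}L^a .
$$
Their contributions are independent and lie in $[0,s]$. By Hoeffding's inequality, with probability at least $1-2e^{-\Lambda}$ the error is at most
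$$
\frac{2n'}L\sqrt{\kappa k^{1-a}L^a\Lambda}\le\gamma n'.
$$
A union bound over the at most $(N+1)^d$ patterns on the input verifies Assumption 1.

**Communication.** Since $2/(2-a)\ge1$,
$$
mQ_m=O\Big(mk+\big(\Lambda J^2k^{1-a}/\varepsilon^2\big)^{1/(2-a)}\Big).
$$
Sum over the $J$ values of $m$, use $kP=O(M)$, and apply Lemma 1. ∎

**Proof of Corollary 2.** For thresholds, sort the items and cut them into consecutive parts. A threshold splits at most one part, so $a=0$. For an arbitrary class, any partition into $\lceil n/s\rceil$ parts of size at most $s$ gives $a=1$.

For halfspaces, we use the partition theorem of [Mat92]. For fixed $w\ge2$ and $2\le s<n$, any $n$ points in $\mathbb R^w$ can be divided into parts of size between $s$ and $2s$, each enclosed in a simplex, so that every hyperplane crosses $O((n/s)^{1-1/w})$ of the simplices. Repeated points can first be separated by a small perturbation that preserves every existing halfspace pattern. Apply the theorem with $\lfloor s/2\rfloor$ in place of $s$, using singletons when $s<4$ and one part when $s\ge n$. This gives $a=1-1/w$.

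In each case, $M$ is at most the stated bound up to logarithmic factors. ∎

**Proof of Theorem 5.** Fix $m$ and an input size $1\le n'\le\min\{N,16N/m\}$. Let
$$
m'=\min\{m,\lfloor N/n'\rfloor\}\ge m/32 .
$$
There are at most $(k|\mathcal X|)^{n'}$ one-shot inputs of this size. We view each as a stream in which the sites receive their items in order.

**Step 1: A known input distribution.** Take any distribution on these inputs, and feed $m'$ independent draws to the oblivious protocol. The stream has length at most $N$, so some segment costs at most $C/m'$ words in expectation. By Markov's inequality, it costs at most $50C/m'$ words with probability at least $0.98$.

Consider the difference between the outputs after and before this segment. With probability at least $0.98$, it estimates the totals of the segment with uniform error at most
$$
2\cdot\frac{\varepsilon}{128J}\cdot m'n'\le\frac{m\varepsilon n'}{64J}.
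$$
By averaging, we can fix the earlier segments and the random tapes so that both properties hold with probability at least $0.96$ over this segment.

This defines a deterministic one-shot protocol. Every party starts in the state reached after the fixed segments. The server calls the sites in turn, and each site feeds its items to the simulation. Whenever an item triggers communication, the server tells the site when to continue. The simulation is cut off after $50C/m'$ words. The protocol costs $O(k+C/m)$ words and fails with probability at most $0.04$ under the given distribution.

**Step 2: Worst-case inputs.** There are finitely many inputs, and hence finitely many possible sets of inputs on which a deterministic protocol fails. By the minimax theorem, some mixture of the protocols from Step 1 fails with probability at most $0.04$ on every input.

We now sparsify the mixture as in [New91]. Draw $O(n'\log(2k|\mathcal X|))$ protocols from it. By Hoeffding's inequality and a union bound over inputs, there is an outcome in which at most a fifth of the list fails on any given input. Fix such a list. An index into it can be encoded by one item and $O(1)$ integers, that is, by $O(1)$ words.

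**Step 3: Amplification.** The server draws $O(\log(1/\beta))$ fresh indices, broadcasts them, and runs the corresponding protocols. For each $h$ it outputs the median estimate. With probability at least $1-\beta$, more than half of the runs are uniformly accurate, and then so is the median. Thus Assumption 1 holds with
$$
Q_m=O\big((k+C/m)\log(1/\beta)\big).
$$
Lemma 1 now gives the first claim. The given protocol is also $\varepsilon$-oblivious. Under the additional conditions, Theorem 3 therefore gives $C=\Omega(k+\sqrt{kd}/\varepsilon)$, so $M=\widetilde O(C)$. This proves the second claim. ∎
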